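# Model Selection for Nonparametric Classification: A Short Proof of the Resolvability Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of Yang's theorem that a penalized maximum likelihood estimator of a conditional probability has risk bounded by an index of resolvability. The assumptions, the estimator and the numerical constants in the penalty are unchanged. The proof uses one Cauchy–Schwarz inequality twice. The first use bounds a local moment of the likelihood ratio by a multiple of its own square root. The second transfers that bound to the true distribution, which is arbitrary. No result from empirical process theory is needed. The constant 5314 in the risk bound becomes 9.

**Index Terms**—Metric dimension, model selection, nonparametric classification, penalized likelihood, resolvability.

## I. Introduction

### A. Risk Bounds for Model Selection

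Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample with features in a space $\mathcal X$ and labels in $\{0,1\}$. We wish to estimate $f(x)=P(Y=1\mid X=x)$ from a countable list of models, none of which need contain $f$. Yang [11] showed that penalized maximum likelihood balances approximation error against a term of order (dimension + model complexity)$/n$. The difficulty is to allow maximization over uncountable, possibly nonlinear models without losing a factor $\log n$.

The proof in [11] is a reduction to the density estimation theorem of Yang and Barron [12], which resolves this difficulty by chaining. Related theorems, also based on maximal inequalities for empirical processes, appear in [1], [4] and [8]. Grünwald and Mehta [5], extending Opper and Haussler [10], bound risk through integrals of likelihood envelopes over the cells of a partition. They control these integrals by Talagrand's inequality and entropy bounds.

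For countable models there is a much shorter argument, going back to Barron and Cover [2] and Li [7]. Zhang [13] and Brinda and Klusowski [3] localized it and removed the logarithm for estimators restricted to a grid. Those bounds do not apply directly to the estimator of [11], which maximizes over the whole model.

### B. A Self-Bounding Moment

We make the short argument work on the whole model. Consider the $t$-th moment of the largest likelihood ratio on a ball of radius proportional to $1/t$, computed under the law of the center of the ball. Let $M$ be the supremum of this moment over all centers and all $t\ge1$. A covering halves the radius, while Cauchy–Schwarz doubles the exponent and changes the law to that of the new center. Together these operations lead back to $M$, and give $M\le c\sqrt M$. This inequality takes the place of the chaining construction: there is no sequence of nets, no allocation of deviation levels among scales, and no tail bound to integrate.

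The ingredients have precedents. The Cauchy–Schwarz step is the weak triangle inequality for Rényi divergences (see Mironov [9], who iterates it while doubling the order), applied here to an envelope. Envelopes over cells are used in [5] and [10]. Absorbing a supremum into itself is familiar from the net bound for an operator norm. The sum of affinities over a net follows [3] and [13], and the last step of the proof follows [2] and [7]. Our contribution is the self-bounding moment and the proof it yields, which we have not seen elsewhere.

## II. Method of Estimation

The setting is that of [11].

### A. Likelihood and Loss

The feature has an unknown density $h$ with respect to a probability measure $\mu$, and $h\ge a$ for a known $a>0$. Necessarily $a\le 1$. Write $\|\cdot\|_2$ and $\|\cdot\|_h$ for the norms of $L_2(\mu)$ and $L_2(h\,d\mu)$, and $\|\cdot\|_\infty$ for the supremum norm. The first two are at most the third, and $\|\cdot\|_2\le\|\cdot\|_h/a$.

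For measurable $g:\mathcal X\to[0,1]$, put
$$L_g=\prod_{i=1}^n g(X_i)^{Y_i}(1-g(X_i))^{1-Y_i}.$$
Let $E_g$ denote expectation when the feature density is $h$ and the conditional probability is $g$. The plug-in classifier of an estimator $\hat f$ predicts 1 where $\hat f\ge1/2$. Its regret $r(f;\hat f)$ is its mean error probability minus that of the Bayes rule.

### B. Conditions on the Families

The models are nonempty families $\mathcal F_k$ of measurable functions $\mathcal X\to[0,1]$, indexed by a countable set $\Gamma$.

**Assumption 1.** For each $k$ there are $A_k>0$ and an integer $m_k\ge1$ with the following property. Whenever $u\in\mathcal F_k$ and $0<\delta\le0.0056\,r$, the set $\{g\in\mathcal F_k:\|g-u\|_2\le r\}$ can be covered by at most
$$\left(\frac{A_kr}{12\sqrt2\,\delta}\right)^{m_k}$$
closed sup-norm balls of radius $\delta$. Their centers need not belong to $\mathcal F_k$.

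### C. Selection Criterion and Index of Resolvability

Choose complexities $C_k$ with $\sum_ke^{-C_k}\le1$, and set
$$\operatorname{pen}(k)=\lambda_km_k+9.49\,C_k .$$
The pair $(\hat k,\hat f)$ minimizes
$$-\log L_g+\operatorname{pen}(k)\qquad\text{over } k\in\Gamma,\ g\in\mathcal F_k. \tag{1}$$
As in [11], a measurable minimizer is understood to exist. The index of resolvability is
$$R_n(f)=\inf_{k}\left\{\inf_{g\in\mathcal F_k}\|f-g\|_h^2+\frac{\operatorname{pen}(k)}n\right\}. \tag{2}$$
The coefficients $\lambda_k$ will be specified through $\Lambda(B)=4.75\log B+27.93$.

## III. Main Results

### A. Risk Bounds in Terms of Resolvability

Suppose first that there are constants $0<\alpha_k\le1/2$ with
$$\alpha_k\le g\le1-\alpha_k\qquad\text{for all } g\in\mathcal F_k. \tag{3}$$

**Theorem 1.** *Let Assumption 1 and (3) hold, and let $\lambda_k\ge\Lambda(B_k)$, where $B_k=A_k/(4a\alpha_k)$. Then, for every conditional probability $f$ and every $n$,*
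$$E_f\|f-\hat f\|_h^2\le9R_n^*(f),\qquad r(f;\hat f)\le6\sqrt{R_n^*(f)},$$
*where*
$$R_n^*(f)=\inf_k\left\{\inf_{g\in\mathcal F_k}\frac{\|f-g\|_h^2}{\alpha_k(1-\alpha_k)}+\frac{\operatorname{pen}(k)}n\right\}.$$

*Remarks:*

1) Theorem 1 of [11] states the bounds $5314\,\alpha_k^{-2}R_n(f)$ and $72.9\,\alpha_k^{-1}\sqrt{R_n(f)}$, with $k$ unspecified. Its proof gives the factor $\alpha_k^{-2}$ on the approximation error inside the infimum. Our theorem implies that version, because $\alpha_k(1-\alpha_k)\ge\alpha_k^2$. It also implies the printed bounds when $k$ attains (2), or when $\alpha_k$ is replaced by $\inf_j\alpha_j$.

2) The printed bounds cannot be read as holding for an arbitrary $k$, or for $k=\hat k$. Take uniform features on $[0,1]$, $f\equiv1/4$, $\mathcal F_1=\{1/2\}$ and $\mathcal F_2=\{g\}$. Let $g=f$ except on a set of measure $\gamma$, where $g$ is so close to zero that $\mathcal F_1$ has the larger expected log-likelihood. Then $\alpha_1=1/2$, $P(\hat k=1)\to1$ and the risk tends to $1/16$, whereas $\limsup_n R_n(f)\le\gamma/16$.

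*Proof of Theorem 1:* In the first three steps we fix one model and omit the subscript $k$. Put
$$K=(22B)^m=\left(\frac{11A}{2a\alpha}\right)^m,$$
and note that $2a\alpha\le1$.

*1) Elementary bounds.* Call a set $\eta$-separated if its distinct members are more than $\eta$ apart in sup norm. If $V\subset\mathcal F$ is $\eta$-separated and lies within $L_2(\mu)$ distance $r$ of some member of $\mathcal F$, then
$$|V|\le\left(11A\max\Big\{1,\frac r{90\eta}\Big\}\right)^m. \tag{4}$$
To see this, apply Assumption 1 with radius $\max\{r,90\eta\}$ and $\delta=\eta/2$. Each covering ball contains at most one point of $V$, and $90/(6\sqrt2)<11$.

A singleton $V$ shows that $11A\ge1$, and hence $22B\ge1$. Taking $r=1$ shows that each subset of $\mathcal F$ has a finite maximal $\eta$-separated subset. By maximality, the closed $\eta$-balls around its points cover the given subset. In particular $\mathcal F$ is separable in sup norm, so the suprema below are measurable.

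Next, if $u,v\in\mathcal F$, $\|v-u\|_\infty\le\alpha b$ and $s\ge0$, then
$$L_v/L_u\le e^{nb},\qquad E_u(L_v/L_u)^s\le e^{ns^2b^2/2}. \tag{5}$$
Indeed, $L_v/L_u=\prod_i(1+\xi_i)\le\exp\sum_i\xi_i$, where $|\xi_i|\le b$ and the $\xi_i$ are independent with mean zero under $E_u$. By convexity, as in Hoeffding [6], $E_ue^{s\xi_i}\le\cosh(sb)\le e^{s^2b^2/2}$.

Finally, for every $v\in\mathcal F$,
$$E_f(L_v/L_f)^{1/2}=\left(\int\rho\,h\,d\mu\right)^n\le e^{-n\|v-f\|_h^2/2}, \tag{6}$$
where $\rho=\sqrt{fv}+\sqrt{(1-f)(1-v)}$. Writing $f=\sin^2\phi$ and $v=\sin^2\psi$ with $\phi,\psi\in[0,\pi/2]$, we have $\rho=\cos(\phi-\psi)$ and $f-v=\sin(\phi-\psi)\sin(\phi+\psi)$. Thus $\rho\le\sqrt{1-(f-v)^2}\le1-(f-v)^2/2$, which gives (6).

*2) The self-bounding moment.* Let $\varepsilon=\alpha\sqrt{m/n}$, and define
$$U(v,t)=\{g\in\mathcal F:\|g-v\|_\infty\le\varepsilon/t\},\qquad M=\sup_{v\in\mathcal F,\ t\ge1}E_v\sup_{g\in U(v,t)}\left(\frac{L_g}{L_v}\right)^t .$$
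The first bound in (5), with $b=t^{-1}\sqrt{m/n}$, shows that $M\le e^{\sqrt{mn}}<\infty$.

For any conditional probability $u$, any $v\in\mathcal F$ and any $t>1/2$, we claim that
$$E_u\sup_{g\in U(v,2t)}\left(\frac{L_g}{L_u}\right)^t\le\sqrt M\,\left[E_u\left(\frac{L_v}{L_u}\right)^{2t-1}\right]^{1/2}. \tag{7}$$
Put $Q=L_v/L_u$ and $S=\sup_{g\in U(v,2t)}L_g/L_v$. The left side equals $E_u[Q^{t-1/2}\cdot Q^{1/2}S^t]$. Since $E_u[QS^{2t}]\le E_vS^{2t}\le M$, the claim follows from Cauchy–Schwarz.

Now let $u\in\mathcal F$ and $t\ge1$, and let $V$ be a maximal $\varepsilon/(2t)$-separated subset of $U(u,t)$. The sets $U(v,2t)$, $v\in V$, cover $U(u,t)$. By (4) with $r=\varepsilon/t$, we have $|V|\le(11A)^m\le K$. By (5), each $v\in V$ satisfies
$$E_u(L_v/L_u)^{2t-1}\le e^{m(2t-1)^2/(2t^2)}\le e^{2m}.$$
Summing (7) over $V$ and taking the supremum over $u$ and $t$ gives $M\le Ke^m\sqrt M$. Since $M$ is finite,
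$$\sqrt M\le Ke^m. \tag{8}$$

*3) The whole model.* Put $q(g)=n\|g-f\|_h^2/12$ and
$$T=\sup_{g\in\mathcal F}\ e^{q(g)}(L_g/L_f)^{3/4}.$$
Let $V$ now be a maximal $\eta$-separated subset of $\mathcal F$, with $\eta=2\varepsilon/3$. The sets $U(v,3/2)$, $v\in V$, cover $\mathcal F$. For $g\in U(v,3/2)$, the triangle inequality and $\alpha\le1/2$ give
$$q(g)\le2q(v)+n\eta^2/6\le2q(v)+m/54 .$$
Apply (7) with $u=f$ and $t=3/4$. By (6) and (8), its right side is at most $Ke^me^{-3q(v)}$. Therefore
$$E_fT\le Ke^{55m/54}\sum_{v\in V}e^{-q(v)}.$$

Any two points with $q\le s$ are within $L_2(\mu)$ distance $r=2a^{-1}\sqrt{12s/n}$ of each other, and $r/(90\eta)\le\sqrt{s/m}/(2a\alpha)$. By (4), the number $N(s)$ of $v\in V$ with $q(v)\le s$ is therefore at most $K\max\{1,s/m\}^{m/2}\le Ke^{s/2}$. Hence
$$\sum_{v\in V}e^{-q(v)}=\int_0^\infty N(s)e^{-s}\,ds\le2K .$$
Since $2e^{55/54}<6$ and $6\cdot22^2<54^2$, we conclude that
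$$E_fT\le2K^2e^{55m/54}\le(54B)^{2m}. \tag{9}$$

*4) Model selection.* Restore the subscript $k$. Since $54B_k\ge1$,
$$\lambda_k\ge\Lambda(B_k)=4.75\log(e^{5.88}B_k)\ge\tfrac83\log(54B_k).$$
Also $C_k\ge0$, so $\frac34\operatorname{pen}(k)\ge2m_k\log(54B_k)+C_k$. By (9), the random variable
$$W=\sum_ke^{-3\operatorname{pen}(k)/4}\,T_k$$
satisfies $E_fW\le\sum_ke^{-C_k}\le1$. Fix $k$ and $g\in\mathcal F_k$. The definition of $W$, followed by the minimality in (1), gives
$$q(\hat f)\le\log W+\frac34\left[\log\frac{L_f}{L_{\hat f}}+\operatorname{pen}(\hat k)\right]\le W-1+\frac34\left[\log\frac{L_f}{L_g}+\operatorname{pen}(k)\right]. \tag{10}$$
Applying $\log z\le z-1$ to each factor of $L_f/L_g$ gives
$$E_f\log\frac{L_f}{L_g}\le n\int\frac{(f-g)^2}{g(1-g)}\,h\,d\mu\le\frac{n\|f-g\|_h^2}{\alpha_k(1-\alpha_k)}.$$
Take expectations in (10), multiply by $12/n$, and take the infimum over $k$ and $g$. This proves the first bound.

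The plug-in classifier incurs conditional excess error $|2f-1|$ where it disagrees with the Bayes rule, and at such points $|2f-1|\le2|f-\hat f|$. Thus
$$r(f;\hat f)\le2\big(E\|f-\hat f\|_h^2\big)^{1/2}, \tag{11}$$
which proves the second bound. ∎

### B. Families Not Bounded Away from 0 and 1

Theorem 2 of [11] removes condition (3) by randomizing the labels. We include Yang's reduction, with the constants that now result.

**Assumption 2.** If $g\in\mathcal F_k$, then $g/2+1/4\in\mathcal F_k$.

Independently for each $i$, keep $Y_i$ with probability $1/2$ and otherwise replace it by a fair coin toss. Apply (1) to the new sample with the families $\mathcal F_k'=\{g\in\mathcal F_k:1/4\le g\le3/4\}$. Call the result $\hat g$, and set $\hat f_{\rm rand}=2\hat g-1/2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\lambda_k\ge\Lambda(A_k/a)$. Then, for every $f$ and $n$,*
$$E\|f-\hat f_{\rm rand}\|_h^2\le48R_n(f),\qquad r(f;\hat f_{\rm rand})\le\sqrt{192R_n(f)}.$$

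*Proof of Theorem 2:* The new labels have conditional probability $\tilde f=f/2+1/4$. The families $\mathcal F_k'$ inherit Assumption 1 and satisfy (3) with $\alpha_k=1/4$, so $B_k=A_k/a$. For $g\in\mathcal F_k$, the function $g/2+1/4$ lies in $\mathcal F'_k$ at distance $\|f-g\|_h/2$ from $\tilde f$. By Theorem 1,
$$E\|f-\hat f_{\rm rand}\|_h^2=4E\|\tilde f-\hat g\|_h^2\le36\inf_k\left\{\frac43\inf_{g\in\mathcal F_k}\|f-g\|_h^2+\frac{\operatorname{pen}(k)}n\right\}\le48R_n(f).$$
The bound on the regret follows from (11). ∎

### C. A Weaker Dimensionality Condition

A remark in [11] allows Assumption 1 to be required only for $r\ge r_0=7.8\sqrt{m_k/n}$, with $A_k$ depending on $n$. The same proof covers this case if we insert a factor $t^{-2m}$ before the expectation in the definition of $M$.

Indeed, (4) now holds with $\max\{r,r_0\}$ in place of $r$, and taking $\eta$ large still gives $11A\ge1$. For $\eta=\varepsilon/(2t)$ we have $r_0/(90\eta)\le t/(2a\alpha)$. The cover in step 2 therefore has at most $Kt^m$ members, while the bound on $N(s)$ in step 3, where $t=3/4$, is unchanged. The right side of (7) gains a factor $(2t)^m$. The powers of $t$ cancel in step 2, and (8) becomes $\sqrt M\le K(2e)^m$.

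Consequently (9) gains a factor $2^m(3/2)^m=3^m$, and so holds with 94 in place of 54. Since $94<e^{5.88}$, step 4 goes through with the same replacement. Theorems 1 and 2 thus hold under the weaker condition with the same constants.
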